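\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fix}{Fix}

\title{A Short Convergence Proof for the Extrapolated Sequential Constraint
Method over the Intersection of Fixed-Point Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prangprakhon and Nimana proved that their extrapolated sequential constraint
method converges strongly to the solution of a strongly monotone variational
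inequality over the common fixed points of finitely many cutters. We give a
short proof of their theorem from the definitions. On a bounded set, the
variational inequality remains true at infeasible points, up to an arbitrarily
small error, once a large multiple of the constraint residual is added. Since
the step sizes vanish, the decrease produced by the cutters eventually absorbs
this multiple, and a single linear recursion remains. The proof uses no case
analysis of the iterates, no contraction estimate and no auxiliary lemma on
real sequences. We also show that the boundedness hypothesis of the theorem is
redundant.

\medskip\noindent
\textbf{Keywords} Conjugate gradient direction $\cdot$ Cutter $\cdot$
Penalty inequality $\cdot$ Strong convergence $\cdot$ Variational inequality
\end{abstract}

\section{Introduction}

The subject of this paper is the following problem in a real Hilbert space
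$\Hi$.

\begin{problem}\label{prob}
We are given an $\eta$-strongly monotone, $\kappa$-Lipschitz continuous
operator $F:\Hi\to\Hi$ and cutters $T_1,\dots,T_m:\Hi\to\Hi$ such that
$C:=\bigcap_{i=1}^m\fix T_i$ is nonempty. Find $\bar u\in C$ with
\begin{equation}\label{vi}
\ip{F(\bar u)}{z-\bar u}\ge0\qquad\text{for all }z\in C.
\end{equation}
\end{problem}

Projecting onto $C$ is usually expensive, so one looks for methods that only
evaluate the operators describing it. For the fixed-point set of one
nonexpansive operator $U$, Yamada \cite{Y01} introduced the \emph{hybrid
steepest descent method} (HSDM),
\[
x^{n+1}=U\bigl(x^n-\mu\beta_nF(x^n)\bigr).
\]
In the \emph{hybrid conjugate gradient method} of Iiduka and Yamada
\cite{IY09}, where $F$ is a gradient, the direction $-F(x^n)$ gives way to
$d^n=-F(x^n)+\varphi_nd^{n-1}$.

A separate line of work concerns finding some point of $C$. Write
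\[
S_0:=Id,\qquad S_i:=T_i\cdots T_1\quad(i=1,\dots,m),\qquad T:=S_m.
\]
The \emph{extrapolated cyclic cutter method} of Cegielski and Censor
\cite{CC12} moves from $y$ to $y+\lambda\sigma(y)(Ty-y)$, where
\begin{equation}\label{sigma}
\sigma(y):=
\begin{cases}
\dfrac{\sum_{i=1}^m\ip{Ty-S_{i-1}y}{S_iy-S_{i-1}y}}{\|Ty-y\|^2},
 & y\notin C,\\[2mm]
1, & y\in C.
\end{cases}
\end{equation}
For subgradient projections, Cegielski and Nimana \cite{CN19} followed this
move by one more application of $T_m$.

Prangprakhon and Nimana \cite{PN} joined the two lines in the
\emph{extrapolated sequential constraint method with conjugate gradient
direction} (ESCoM-CGD). Their main result \cite[Theorem~3]{PN} is its strong
convergence to $\bar u$. They derive two recursions for $\|x^n-\bar u\|^2$ and
then ask whether this sequence is eventually decreasing. If it is, they apply
a lemma of Xu \cite{X02}. If it is not, they follow its last indices of
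increase, as in Maing\'e \cite{M08}.

We know of no other published proof of this theorem. The lemma of Saejung and
Yotkaew \cite{SY12} would shorten the presentation, but it does so by moving
the case analysis into a cited result. There are also general theorems for
HSDM and viscosity methods with quasi-nonexpansive operators, due to Aoyama
and Kohsaka \cite{AK14} and Cegielski \cite{C15}; see also
\cite[Section~6.2]{CRZ18}. These concern directions without the memory term
$\varphi_nd^{n-1}$.

Our contribution is a direct proof of the full theorem. It rests on two
estimates involving the same residual,
\begin{equation}\label{res}
r(y):=\sum_{i=1}^m\|S_iy-S_{i-1}y\|^2 .
\end{equation}
The constraint step at $y$ lowers the squared distance to $\bar u$ by at least
a fixed multiple of $r(y)$ (Lemma~\ref{lem:step}). On a bounded set, the
amount by which $y$ violates the inequality in \eqref{vi} is at most
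$\delta+Kr(y)$, where $\delta>0$ is arbitrary and $K$ depends on $\delta$
(Lemma~\ref{lem:penalty}). In the algorithm this violation is multiplied by a
vanishing step size, so the first estimate eventually absorbs the term
$Kr(y)$, however large $K$ is. In particular, we never have to show that the
residuals of the iterates tend to zero. Table~\ref{tab} compares the two
proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two convergence proofs.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Prangprakhon \& Nimana \cite{PN}} & \textbf{This work}\\
\midrule
Constraint step & cited properties of $\sigma$ & sum of the cutter inequalities\\
Step along $d^n$ & cited contraction lemma & expansion of a square\\
Bound on $x^n$ & induction using the contraction & strong monotonicity\\
Recursions & two & one\\
Weak compactness & in each of two cases & once, apart from the algorithm\\
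Passage to the limit & Xu's lemma, Maing\'e's indices & a product tending to zero\\
\bottomrule
\end{tabular}
\end{table}

Both estimates have antecedents. The computation in Lemma~\ref{lem:step} is
essentially that of Cegielski and Censor \cite{CC12}; see also
\cite[Section~4.10]{C12} and Bargetz et al.\ \cite[(1.4), (2.11) and
Theorem~3.1]{BKRZ19}. Lemma~\ref{lem:penalty} is a penalty form of the
principle that approximate fixed points approximately satisfy the variational
inequality, which is familiar from proof mining \cite{K11,FLP19}. The closest
device for avoiding the two cases is one that we recall from work on split
fixed point problems (cf.\ \cite{WX18,YLP18}). There the negative residual,
divided by the step size, is placed in the error term of Xu's lemma. One shows
that the upper limit of that term is finite and then studies a subsequence
attaining it. We use the same balance between residual and step size, but the
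penalty form makes these further steps unnecessary. The last lines of our
proof are the usual solution of a linear recursion, as in \cite{X02}.

Section~2 contains the definitions and the estimate for the constraint step.
Section~3 proves the convergence theorem and then removes its boundedness
hypothesis. Section~4 draws a consequence for functional constraints, and
Section~5 concludes.

\section{Preliminaries}

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence,
$Id$ for the identity, and $\fix U:=\{x\in\Hi:Ux=x\}$. The assumptions on $F$
mean that $\eta,\kappa>0$ and that, for all $x,y\in\Hi$,
\[
\ip{F(x)-F(y)}{x-y}\ge\eta\|x-y\|^2,\qquad \|F(x)-F(y)\|\le\kappa\|x-y\|.
\]

\begin{definition}
An operator $U:\Hi\to\Hi$ having a fixed point is a \emph{cutter} if
$\ip{x-Ux}{z-Ux}\le0$ whenever $x\in\Hi$ and $z\in\fix U$. It satisfies the
\emph{demi-closedness} (DC) \emph{principle} if $z^k\rightharpoonup z$ and
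$Uz^k-z^k\to0$ together imply $Uz=z$.
\end{definition}

Expanding $\|x-z\|^2=\|(x-Ux)-(z-Ux)\|^2$ shows that every cutter satisfies
\begin{equation}\label{qne}
\|Ux-z\|\le\|x-z\|\qquad(x\in\Hi,\ z\in\fix U).
\end{equation}

The following classical fact serves only to define $\bar u$.

\begin{fact}
The fixed-point set of a cutter is closed and convex
\cite[Section~2.1.3]{C12}. A variational inequality with a strongly monotone,
Lipschitz continuous operator over a nonempty closed convex set has exactly
one solution \cite[Theorem~46.C]{Z85}. Hence Problem~\ref{prob} has a unique
solution $\bar u$.
\end{fact}

Our first lemma measures the progress made by the constraint step.

\begin{lemma}\label{lem:step}
Let $y\in\Hi$, $u\in C$ and $\lambda\in[0,2]$. Then $\sigma(y)$ is well
defined, and the point $y^+:=T_m\bigl(y+\lambda\sigma(y)(Ty-y)\bigr)$
satisfies
\[
\|y^+-u\|^2\le\|y-u\|^2-\lambda(2-\lambda)\,r(y).
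\]
\end{lemma}

\begin{proof}
If $y\in C$, then $y^+=y$ and $r(y)=0$. So let $y\notin C$, in which case
$r(y)>0$. Put $v_i:=S_iy-S_{i-1}y$ and $w:=Ty-y=\sum_{i=1}^m v_i$. The
numerator in \eqref{sigma} equals
\[
p:=\sum_{i\le j}\ip{v_i}{v_j}=\tfrac12\bigl(\|w\|^2+r(y)\bigr)>0 .
\]
The cutter inequality for $T_i$ at $S_{i-1}y$ reads $\ip{v_i}{u-S_iy}\ge0$.
Since $S_iy=y+v_1+\dots+v_i$, summing over $i$ gives $\ip{w}{u-y}\ge p$.
Thus $w\ne0$ and $\sigma(y)=p/\|w\|^2$. By \eqref{qne} for $T_m$,
\[
\|y^+-u\|^2\le\|y-u+\lambda\sigma(y)w\|^2
\le\|y-u\|^2-\lambda(2-\lambda)\frac{p^2}{\|w\|^2}.
\]
Finally, $p^2\ge\|w\|^2r(y)$ by the arithmetic--geometric mean inequality.
\end{proof}

\section{Algorithm and Convergence Results}

We first recall the method of \cite{PN}.

\begin{algo}[ESCoM-CGD]\label{alg}\leavevmode

\noindent\textbf{Initialization.} Take $\mu>0$, sequences $\beta_n>0$,
$\varphi_n\ge0$ and $\lambda_n>0$, and a point $x^1\in\Hi$. Put
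$d^1:=-F(x^1)$. For $n=1,2,\dots$, perform the following steps.

\noindent\textbf{Step 1.} Put $y^n:=x^n+\mu\beta_nd^n$ and evaluate
$\sigma(y^n)$ by \eqref{sigma}.

\noindent\textbf{Step 2.} Put
\[
x^{n+1}:=T_m\bigl(y^n+\lambda_n\sigma(y^n)(Ty^n-y^n)\bigr),\qquad
d^{n+1}:=-F(x^{n+1})+\varphi_{n+1}d^n .
\]
\end{algo}

\begin{remark}
In \cite{PN} it is also required that $\mu<2\eta/\kappa^2$ and $\beta_n\le1$.
Neither restriction is used below.
\end{remark}

The next lemma does not involve the algorithm. It is the only place where weak
compactness, the DC principle and the inequality \eqref{vi} enter the proof.

\begin{lemma}[Penalty inequality]\label{lem:penalty}
Assume that each $T_i$ satisfies the DC principle. For every bounded set
$B\subset\Hi$ and every $\delta>0$, there is $K>0$ such that
\[
\ip{F(\bar u)}{\bar u-y}\le\delta+Kr(y)\qquad\text{for all }y\in B.
\]
\end{lemma}

\begin{proof}
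Otherwise there are points $z^k\in B$, $k\ge1$, with
\[
\ip{F(\bar u)}{\bar u-z^k}>\delta+k\,r(z^k).
\]
The left side is bounded, so $r(z^k)\to0$. Pass to a subsequence with
$z^k\rightharpoonup z$. For each $i$, it follows from \eqref{res} that
$S_{i-1}z^k-z^k\to0$ and $(T_i-Id)S_{i-1}z^k\to0$. Thus
$S_{i-1}z^k\rightharpoonup z$, and the DC principle gives $T_iz=z$. Hence
$z\in C$ and $\ip{F(\bar u)}{\bar u-z}\ge\delta$, contrary to \eqref{vi}.
\end{proof}

Set $d^0:=0$, so that $d^n=-F(x^n)+\varphi_nd^{n-1}$ for every $n\ge1$, and
abbreviate
\[
t_n:=\mu\beta_n,\qquad a_n:=\|x^n-\bar u\|^2,\qquad
\xi_n:=2\varphi_n\ip{d^{n-1}}{x^n-\bar u}+t_n\|d^n\|^2 .
\]

\begin{lemma}\label{lem:rec}
If $\lambda_n\in[\varepsilon,2-\varepsilon]$ with $\varepsilon\in(0,1)$, then
\begin{equation}\label{rec}
a_{n+1}\le(1-2\eta t_n)a_n+2t_n\ip{F(\bar u)}{\bar u-x^n}
-\varepsilon^2r(y^n)+t_n\xi_n .
\end{equation}
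\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step} and $\lambda_n(2-\lambda_n)\ge\varepsilon^2$,
\[
a_{n+1}+\varepsilon^2r(y^n)\le\|x^n-\bar u+t_nd^n\|^2
=a_n-2t_n\ip{F(x^n)}{x^n-\bar u}+t_n\xi_n .
\]
Now use strong monotonicity in the form
$\ip{F(x^n)}{x^n-\bar u}\ge\eta a_n+\ip{F(\bar u)}{x^n-\bar u}$.
\end{proof}

We can now prove the theorem of Prangprakhon and Nimana.

\begin{theorem}[{\cite[Theorem~3]{PN}}]\label{thm}
In Algorithm~\ref{alg}, assume that, for some $\varepsilon\in(0,1)$,
\begin{equation}\label{par}
\beta_n\to0,\qquad \sum_{n=1}^\infty\beta_n=\infty,\qquad \varphi_n\to0,
\qquad \lambda_n\in[\varepsilon,2-\varepsilon]\ \text{ for all }n.
\end{equation}
Assume also that each $T_i$ satisfies the DC principle and that
$\{F(x^n)\}_{n=1}^\infty$ is bounded. Then $\|x^n-\bar u\|\to0$.
\end{theorem}

\begin{proof}
Let $M:=\sup_n\|F(x^n)\|$. Strong monotonicity gives
$\eta\|x^n-\bar u\|\le M+\|F(\bar u)\|$, and once $\varphi_n\le\frac12$ we have
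$\|d^n\|\le M+\frac12\|d^{n-1}\|\le\max\{2M,\|d^{n-1}\|\}$. So $\{x^n\}$ and
$\{d^n\}$ are bounded. Consequently $\xi_n\to0$ and $y^n-x^n=t_nd^n\to0$.

Fix $\delta>0$, and take $K$ from Lemma~\ref{lem:penalty} for the bounded set
$B:=\{y^n:n\ge1\}$. Then
\[
\ip{F(\bar u)}{\bar u-x^n}\le\delta+Kr(y^n)+\ip{F(\bar u)}{y^n-x^n}.
\]
Choose $N$ such that, for all $n\ge N$,
\[
2Kt_n\le\varepsilon^2,\qquad 2\eta t_n\le1,\qquad
\xi_n+2\ip{F(\bar u)}{y^n-x^n}\le2\delta .
\]
For these $n$, inequality \eqref{rec} yields
\[
a_{n+1}\le(1-2\eta t_n)a_n+4\delta t_n+(2Kt_n-\varepsilon^2)\,r(y^n)
\le(1-2\eta t_n)a_n+4\delta t_n .
\]
Subtracting $2\delta/\eta$ and iterating, we get
\[
a_{n+1}-\frac{2\delta}{\eta}
\le(1-2\eta t_n)\Bigl(a_n-\frac{2\delta}{\eta}\Bigr)
\le\Bigl(a_N-\frac{2\delta}{\eta}\Bigr)\prod_{k=N}^n(1-2\eta t_k).
\]
The product tends to zero because $\sum_kt_k=\infty$. Hence
$\limsup_na_n\le2\delta/\eta$. As $\delta>0$ was arbitrary, $a_n\to0$.
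\end{proof}

\begin{remark}
The proof above uses the Lipschitz continuity of $F$ only through the
existence of $\bar u$. Theorem~\ref{thm} therefore holds for every strongly
monotone $F$, continuous or not, for which \eqref{vi} has a solution in $C$.
\end{remark}

The theorem of \cite{PN} is now proved in full, and the rest of the paper is a
supplement. With Lipschitz continuity, the same inequality \eqref{rec} shows
that the boundedness hypothesis always holds.

\begin{proposition}\label{prop}
Under \eqref{par}, the sequence $\{F(x^n)\}_{n=1}^\infty$ is bounded. Hence
this hypothesis may be omitted from Theorem~\ref{thm}.
\end{proposition}

\begin{proof}
We may assume $\kappa\ge\eta$. Choose $N$ such that
$4\kappa(\varphi_n+\kappa t_n)\le\eta$ for all $n\ge N$. For these $n$ we have
$\varphi_n\le\frac14$ and $2\eta t_n\le1$. Take $R\ge2\|F(\bar u)\|/\eta$ so
large that
\begin{equation}\label{ind}
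\|x^n-\bar u\|\le R\quad\text{and}\quad\|d^{n-1}\|\le2\kappa R
\end{equation}
hold for $n=N$. If \eqref{ind} holds for some $n\ge N$, then
\[
\|d^n\|\le\|F(\bar u)\|+\kappa R+2\kappa R\varphi_n\le2\kappa R,
\qquad
\xi_n\le4\kappa(\varphi_n+\kappa t_n)R^2\le\eta R^2 .
\]
Therefore \eqref{rec} gives
$a_{n+1}\le(1-2\eta t_n)R^2+\eta t_nR^2+\eta t_nR^2=R^2$. By induction,
\eqref{ind} holds for all $n\ge N$, and so
$\|F(x^n)\|\le\|F(\bar u)\|+\kappa R$ for these $n$.
\end{proof}

\section{Variational Inequality Problem with Functional Constraints}

For $i=1,\dots,m-1$, let $c_i:\Hi\to\R$ be convex and Lipschitz continuous on
bounded sets, and put $C_i:=\{x\in\Hi:c_i(x)\le0\}$. Let $C_m$ be closed and
convex, and assume that $\bigcap_{i=1}^mC_i\ne\emptyset$. Take for $T_m$ the
metric projection onto $C_m$. For $i<m$, fix subgradients
$g_i(x)\in\partial c_i(x)$ and take the subgradient projection
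\[
T_ix:=
\begin{cases}
x-\dfrac{c_i(x)}{\|g_i(x)\|^2}\,g_i(x), & c_i(x)>0,\\[2mm]
x, & c_i(x)\le0.
\end{cases}
\]
In \cite[Section~4]{PN}, the set $C_m$ is assumed to be bounded in order to
bound $\{F(x^n)\}$. Proposition~\ref{prop} makes this unnecessary.

\begin{corollary}
With these operators and under \eqref{par}, the iterates $x^n$ of
Algorithm~\ref{alg} converge strongly to the solution of the variational
inequality for $F$ over $\bigcap_{i=1}^mC_i$, whether or not $C_m$ is bounded.
\end{corollary}

\begin{proof}
Each $T_i$ is a cutter with $\fix T_i=C_i$ that satisfies the DC principle.
For $i<m$, this is \cite[Lemma~4.2.5, Corollary~4.2.6 and
Theorem~4.2.7]{C12}. For $i=m$, it follows from \cite[Theorem~2.2.21]{C12} and
the DC principle for nonexpansive operators \cite[Lemma~2]{O67}. Now apply
Proposition~\ref{prop} and Theorem~\ref{thm}.
\end{proof}

\section{Conclusion}

The strong convergence of ESCoM-CGD follows from one recursion, in which the
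decrease produced by the cutters absorbs a penalty for infeasibility. The same
recursion shows that the iterates are bounded, so convergence holds under
assumptions on the operators and the parameters alone.

\end{document}
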